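\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sam}{\mathcal{S}}
\newcommand{\Rad}{\mathcal{R}_{\mathcal{S}}(\mathcal{F})}
\newcommand{\LD}{L_{\textnormal{Debiased}}^{N,M}}
\newcommand{\LA}{\widetilde L_{\textnormal{Debiased}}^{N}}
\newcommand{\LS}{L_{\textnormal{Sup}}}

\title{A Short Proof of the Generalization Bound\\ for Debiased Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The debiased contrastive loss corrects for negative examples that share the class of the anchor. Chuang, Robinson, Lin, Torralba and Jegelka proved a generalization bound for linear classification on the representation that minimizes this loss. We give a short proof of their theorem. It treats the loss as a function of two real numbers, and uses one Lipschitz inequality for that function to control every error term. The only result we quote, beyond Jensen's and H\"older's inequalities, is McDiarmid's inequality. The resulting bound is stronger than the original: two factors that grow with the number of negative examples become absolute constants.
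\end{abstract}

\section{Introduction}
Contrastive methods train an embedding $f$ to score a similar pair $(x,x^+)$ above dissimilar pairs \citep{oord,chen}. When the $N$ negative examples are drawn from unlabeled data, a fraction $\tau^+=1-\tau^-$ of them, on average, belong to the class of $x$. \citet{chuang} estimate the contribution of these points from $M$ positive examples and subtract it. Their main theorem \citep[Theorem~5]{chuang} concerns the minimizer $\hat f\in\F$ of this \emph{debiased} loss on $T$ training tuples. For $K$-way classification with $N\ge K-1$, it states that with probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{equation}\label{eq:original}
\LS(\hat f)\le \LD(f)+\mathcal O\left(\frac1{\tau^-}\sqrt{\frac1N}+\frac{\tau^+}{\tau^-}\sqrt{\frac1M}+\frac{\lambda\Rad}{T}+B\sqrt{\frac{\log(1/\delta)}{T}}\right),
\end{equation}
where $\lambda^2=\frac{1}{(\tau^-)^2}(\frac MN+1)+(\tau^+)^2(\frac NM+1)$ and $B=\log N\,(\frac1{\tau^-}+\tau^+)$. Section~\ref{sec:setup} defines the remaining notation.

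The original proof studies the loss twice. It first derives and integrates an exponential tail bound, to compare the loss with its limit. It then views the loss as a function of $N+M$ variables and bounds its size and Jacobian, to apply a lemma of \citet{arora}. We replace both analyses by one observation. The loss depends only on the positive similarity and on the estimate of the negative term, and it is Lipschitz in these two numbers with constants $1$ and $e$.

Our contributions are:
\begin{itemize}\setlength{\itemsep}{0pt}
\item a self-contained proof of \eqref{eq:original} that needs no tail bound for the estimator and no Jacobian;
\item a sharper statement, in which $\lambda$ and $B$ are replaced by absolute constants;
\item as a by-product, a proof in one display of the paper's other theorem, the finite-sample estimate \citep[Theorem~3]{chuang}, with a smaller constant.
\end{itemize}

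\section{Related Work}
\paragraph{Debiased Objectives.}
The model, the loss and the theorem are due to \citet{chuang}, whose proof is the closest earlier work. \citet{ko} extend the theorem to several positives in the numerator, retaining factors of the type $\lambda$ and $B$. \citet{pwang} allow the class prior to depend on the anchor, and again control the estimator through its tail. We know of no shorter proof of \eqref{eq:original} in the literature. The comparison with a mean classifier through Jensen's inequality goes back to \citet{arora} and was refined by \citet{bao}. Our version of that step is a condensed form of the argument for \citep[Lemma~4]{chuang}.

\paragraph{The Standard Contrastive Loss.}
Several ideas used here are known for the loss without debiasing or clipping. \citet{wangisola} obtain an $\mathcal O(N^{-1/2})$ distance to the limiting loss from the Lipschitz continuity of the logarithm away from zero. \citet{whiteley} and \citet{li} obtain $\mathcal O(1/N)$ rates. Removing the additive $\log N$ from the loss is also standard \citep{wangisola,whiteley}. \citet{lei} use Lipschitz continuity in the maximum norm, together with covering numbers, to improve the dependence on $N$ in \citep{arora}. We use that norm too, but need no covering numbers.

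\paragraph{Rademacher Complexity.}
Our last step combines the symmetrization argument of \citet{bartlett} with the vector contraction argument of \citet{maurer}, which extends that of \citet{meir}. The original proof depends on both through the lemma of \citep{arora}. We claim no novelty for them, and write them out so that the whole proof can be checked here.

\section{Setup and Notation}\label{sec:setup}
We work in the setting of \citep{chuang}. A finite set $\C$ of at least two latent classes carries the uniform distribution, so $\tau^+=1/|\C|\le 1/2$. The data distribution $p$ is the average of the class distributions $p(\cdot|c)$. For a point $x$ of class $c$, put $p_x^+=p(\cdot|c)$, and let $p_x^-$ be the average of $p(\cdot|c')$ over $c'\neq c$. Then
\begin{equation}\label{eq:mixture}
p=\tau^+p_x^++\tau^-p_x^-.
\end{equation}
As in the theoretical results of \citep{chuang}, the temperature is $1$ and embeddings take values in the unit sphere of $\mathbb R^d$. We only use $\|f(x)\|\le1$.

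\paragraph{Contrastive Loss.}
A tuple $\xi=(x,x^+,\{u_i\}_{i=1}^N,\{v_i\}_{i=1}^M)$ consists of an anchor $x\sim p$ and, given $x$, independent points $u_i\sim p$ and $x^+,v_i\sim p_x^+$. Set
\[
a_f=f(x)^\top f(x^+),\qquad
Z_f=\frac1{\tau^-}\Big(\frac1N\sum_{i=1}^N e^{f(x)^\top f(u_i)}-\frac{\tau^+}{M}\sum_{i=1}^M e^{f(x)^\top f(v_i)}\Big).
\]
The debiased loss is
\[
\ell_f(\xi)=-\log\frac{e^{a_f}}{e^{a_f}+N\max\{Z_f,e^{-1}\}},\qquad \LD(f)=\E\,\ell_f(\xi).
\]
Given i.i.d.\ tuples $\Sam=(\xi_1,\dots,\xi_T)$, let $\hat f$ minimize $\sum_j\ell_f(\xi_j)$ over a class $\F$ of embeddings. Write $f_{|\xi}\in\mathbb R^{(N+M+2)d}$ for the concatenation of the values of $f$ on $\xi$. The empirical Rademacher complexity is
\[
\Rad=\E_\sigma\sup_{f\in\F}\sum_{j=1}^T\langle\sigma_j,f_{|\xi_j}\rangle,
\]
where all coordinates of the vectors $\sigma_j$ are independent uniform signs. As usual, suprema over $\F$ are assumed measurable.

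\paragraph{Supervised Loss.}
A task $\T$ is a uniformly random set of $K$ classes. Its examples have a uniform label $c\in\T$ and an input $x\sim p(\cdot|c)$. The loss $\LS(f)$ is the average over $\T$ of the infimum, over $W\in\mathbb R^{K\times d}$, of the expected softmax cross entropy of $Wf(x)$. Taking the rows of $W$ to be the means $\mu_c=\E_{x\sim p(\cdot|c)}f(x)$ gives
\begin{equation}\label{eq:mean}
\LS(f)\le \LS^\mu(f):=\E_{\T,c,x}\log\Big(1+e^{-f(x)^\top\mu_c}\sum_{c'\in\T\setminus\{c\}}e^{f(x)^\top\mu_{c'}}\Big).
\end{equation}

\section{The Debiased Loss in Two Variables}
We write the loss as
\[
\ell_f(\xi)=\phi(a_f,Z_f),\qquad\text{where}\qquad \phi(a,z)=\log\big(1+Ne^{-a}\max\{z,e^{-1}\}\big).
\]
Placing the clipping inside $\phi$ has two benefits. The estimator $Z_f$ remains a sum of conditionally independent terms, and $\phi$ is Lipschitz on the whole plane, uniformly in $N$.

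\begin{lemma}\label{lem:phi}
The function $\phi$ is convex in $a$, and for all real $a,a',z,z'$,
\[
|\phi(a,z)-\phi(a',z')|\le|a-a'|+e\,|z-z'|.
\]
\end{lemma}

The first use of this inequality is to compare two embeddings on the same tuple.

\begin{lemma}\label{lem:stable}
Let $\kappa=47$. For all embeddings $f,f'$ and every tuple $\xi$,
\[
|\ell_f(\xi)-\ell_{f'}(\xi)|\le\kappa\min\big\{1,\ \|f_{|\xi}-f'_{|\xi}\|\big\}.
\]
\end{lemma}

The two entries of the minimum take over the roles of $B$ and $\lambda$, respectively. The loss itself has size about $\log N$, but only differences of losses matter for its minimizer.

\section{Theoretical Analysis: From the Debiased Loss to Classification}
The second use of Lemma~\ref{lem:phi} is to replace $Z_f$ by its conditional mean. By \eqref{eq:mixture}, this mean is
\[
m_f:=\E[Z_f\mid x]=\E_{x^-\sim p_x^-}e^{f(x)^\top f(x^-)}\ \ge\ e^{-1}.
\]
The replacement gives $\LA(f):=\E\,\phi(a_f,m_f)$, the asymptotic loss of \citep{chuang}. Its cost is a standard deviation, of order
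\[
\Delta:=\frac1{\tau^-}\sqrt{\frac1N+\frac{(\tau^+)^2}{M}}\ \le\ \frac1{\tau^-}\sqrt{\frac1N}+\frac{\tau^+}{\tau^-}\sqrt{\frac1M}.
\]

\begin{lemma}\label{lem:sup}
Every embedding $f$ satisfies
\[
\textnormal{(a)}\ \ \big|\LA(f)-\LD(f)\big|\le4\Delta,\qquad\quad
\textnormal{(b)}\ \ \LS^\mu(f)\le\LA(f)\ \text{ if } N\ge K-1.
\]
\end{lemma}

Since $4<e^{3/2}\sqrt{\pi/2}$, part (a) implies \citep[Theorem~3]{chuang}.

\paragraph{Generalization Bound.}
Lemma~\ref{lem:sup} bounds the supervised loss of $\hat f$ by its debiased loss. Lemma~\ref{lem:stable} lets us compare the latter with the debiased loss of any other $f\in\F$.

\begin{theorem}\label{thm:main}
Let $N\ge K-1$ and $0<\delta<1$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\LS(\hat f)\le\LS^\mu(\hat f)\le\LD(f)+4\Delta+330\left(\frac{\Rad}{T}+\sqrt{\frac{\log(1/\delta)}{T}}\right).
\]
\end{theorem}

This gives \eqref{eq:original} for all values of the parameters, with an absolute implied constant. Indeed, $\lambda\ge1$ always, and $B\ge\log2$ when $N\ge2$. When $N=1$ we have $K\le2$, so $\LS^\mu(\hat f)\le\log(1+e^2)<3$, and the first error term in \eqref{eq:original} already suffices. All proofs are in Appendix~\ref{app}.

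\subsection{Discussion}
\textbf{Comparison of the Proofs:}
Table~\ref{tab} lists the steps that change. The Jensen step, symmetrization and contraction are common to both proofs.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Proof in \citep{chuang} & Proof here\\
\midrule
Finite $N$ and $M$ & Upper and lower tails, cases for the clipping, a union bound, two uses of Hoeffding's inequality, and integration of the tails & Lemma~\ref{lem:phi} and the variance of a sum\\[3pt]
Dependence on $f$ & A bound on the loss, its Jacobian in $N+M$ variables, and a second Lipschitz estimate inside the lemma of \citep{arora} & Lemma~\ref{lem:phi} and the triangle inequality\\
\bottomrule
\end{tabularx}
\caption{\textbf{One inequality replaces two separate analyses of the loss.}}\label{tab}
\end{table}

The shorter route also avoids two small gaps in the original. The tail integration in \citep{chuang} ends with twice the constant stated in their Theorem~3. Moreover, the lemma of \citep{arora} is stated for functions of the differences $f(x)^\top(f(y)-f(x^+))$, whereas the loss equals $\log(1+Ne^{-1-a_f})$ when the clipping is active, and this is not of that form.

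\medskip\noindent
\textbf{Dependence on $N$ and $M$:}
Theorem~\ref{thm:main} removes the explicit factors $\lambda$ and $B$. The complexity $\Rad$ is the same as in \eqref{eq:original}, and it can still grow with the length of a tuple.

\section{Conclusion}
We proved the generalization bound for debiased contrastive learning, in a sharper form, from one Lipschitz inequality in two variables and classical tools. The proof never uses the independence of $x^+$ from the $v_i$. It therefore also covers the choice $v_1=x^+$ that \citet{chuang} make in their implementation.

\appendix
\section{Proofs of the Results}\label{app}

\subsection{Proof of Lemma \ref{lem:phi}}
The claim is that $\phi$ is convex and $1$-Lipschitz in $a$, and $e$-Lipschitz in $z$.

\begin{proof}
We have $\phi(a,z)=\log(1+Ne^t)$ with $t=\log\max\{z,e^{-1}\}-a$. The map $t\mapsto\log(1+Ne^t)$ is convex and $1$-Lipschitz, and $z\mapsto\log\max\{z,e^{-1}\}$ is $e$-Lipschitz.
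\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}
We bound the change in the loss by the largest change in a similarity.

\begin{proof}
Let $D$ be the maximum of $|f(x)^\top f(y)-f'(x)^\top f'(y)|$ over the points $y$ of $\xi$. Each of these differences is at most $2$, and at most $\|f(x)-f'(x)\|+\|f(y)-f'(y)\|$. Hence $D\le2\min\{1,\|f_{|\xi}-f'_{|\xi}\|\}$. The exponential is $e$-Lipschitz on $[-1,1]$, and the absolute values of the coefficients in $Z_f$ sum to $(1+\tau^+)/\tau^-\le3$. So $|Z_f-Z_{f'}|\le3eD$, and Lemma~\ref{lem:phi} gives
\[
|\ell_f(\xi)-\ell_{f'}(\xi)|\le(1+3e^2)D\le47\min\big\{1,\|f_{|\xi}-f'_{|\xi}\|\big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:sup}}
We compare $\LA(f)=\E\,\phi(a_f,m_f)$ first with the debiased loss and then with the mean classifier, conditioning on the anchor each time.

\begin{proof}
(a) Given $x$, the exponentials in $Z_f$ are independent. They lie in $[0,e]$, so each has variance at most $e^2/4$. By Lemma~\ref{lem:phi},
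\[
\E\,|\phi(a_f,Z_f)-\phi(a_f,m_f)|\le e\,\E|Z_f-m_f|\le e\sqrt{\E\operatorname{Var}(Z_f\mid x)}\le\frac{e^2}{2}\Delta\le4\Delta.
\]

(b) In \eqref{eq:mean}, the point $x$ has law $p$. Given $x$, with class $c$, every other class lies in $\T$ with probability $(K-1)/(|\C|-1)$. By convexity of the exponential,
\[
\E\Big[\sum_{c'\in\T\setminus\{c\}}e^{f(x)^\top\mu_{c'}}\Bigm| x\Big]=\frac{K-1}{|\C|-1}\sum_{c'\ne c}e^{f(x)^\top\mu_{c'}}\le(K-1)\,m_f\le Nm_f.
\]
Recall that $m_f\ge e^{-1}$, and note that $f(x)^\top\mu_c=\E[a_f\mid x]$. Concavity of the logarithm in \eqref{eq:mean}, followed by convexity of $\phi$ in $a$, yields
\[
\LS^\mu(f)\le\E\,\phi\big(\E[a_f\mid x],\,m_f\big)\le\E\,\phi(a_f,m_f).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
What remains is the classical argument of \citep{bartlett,maurer}, and it uses the loss only through Lemma~\ref{lem:stable}. We need McDiarmid's inequality \citep{mcdiarmid}: if a function $G$ of $T$ independent random variables changes by at most $b$ when any one of them is changed, then $G\le\E G+b\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$.

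\begin{proof}
\emph{Symmetrization.}
Let $q$ range over the differences $\ell_f-\ell_{f'}$ with $f,f'\in\F$, let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs, and put
\[
\Phi(\Sam)=\sup_q\sum_{j=1}^T\big(\E q-q(\xi_j)\big),\qquad
r(\Sam)=\E_\varepsilon\sup_q\sum_{j=1}^T\varepsilon_jq(\xi_j)=2\,\E_\varepsilon\sup_{f}\sum_{j=1}^T\varepsilon_j\ell_f(\xi_j).
\]
Take an independent copy $(\xi_j')$ of the sample. Exchanging $\xi_j$ with $\xi_j'$ preserves the joint law, so
\[
\E\Phi\le\E\sup_q\sum_j\big(q(\xi_j')-q(\xi_j)\big)=\E\sup_q\sum_j\varepsilon_j\big(q(\xi_j')-q(\xi_j)\big)\le2\,\E r.
\]
Lemma~\ref{lem:stable} gives $|q|\le\kappa$, so changing one tuple changes $\Phi-2r$ by at most $6\kappa$. By McDiarmid's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\Phi(\Sam)\le2r(\Sam)+3\kappa\sqrt{2T\log(1/\delta)}.
\end{equation}

\emph{Contraction.}
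For a vector $\sigma$ of independent uniform signs, $X=\langle\sigma,w\rangle$ has $\E X^2=\|w\|^2$ and $\E X^4\le3\|w\|^4$. H\"older's inequality $(\E X^2)^3\le(\E|X|)^2\,\E X^4$ then gives Khintchine's bound $\|w\|\le\sqrt3\,\E|X|$. Put $\gamma=\sqrt3\,\kappa$. By this bound and Lemma~\ref{lem:stable}, for every tuple $\xi$ and every bounded $A:\F\to\mathbb R$,
\begin{align*}
2\,\E_\varepsilon\sup_f\big[A(f)+\varepsilon\,\ell_f(\xi)\big]
&=\sup_{f,f'}\big[A(f)+A(f')+\ell_f(\xi)-\ell_{f'}(\xi)\big]\\
&\le\E_\sigma\sup_{f,f'}\big[A(f)+A(f')+\gamma\,|\langle\sigma,f_{|\xi}-f'_{|\xi}\rangle|\big]\\
&=2\,\E_\sigma\sup_f\big[A(f)+\gamma\langle\sigma,f_{|\xi}\rangle\big].
\end{align*}
The last equality holds because the symmetry between $f$ and $f'$ allows the absolute value to be dropped, and $-\sigma$ has the same law as $\sigma$. For $j=1,\dots,T$ in turn, use this to replace $\varepsilon_j\ell_f(\xi_j)$ by $\gamma\langle\sigma_j,f_{|\xi_j}\rangle$ in $r(\Sam)$, conditioning on the other signs and taking $A$ to be the sum of the other terms. The result is $r(\Sam)\le2\gamma\,\Rad$.

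\emph{Conclusion.}
For every $f\in\F$, the difference $q=\ell_{\hat f}-\ell_f$ has $\sum_jq(\xi_j)\le0$, by the choice of $\hat f$. On the event \eqref{eq:conc} we therefore have, for all $f\in\F$ at once,
\[
\LD(\hat f)-\LD(f)\le\frac{\Phi(\Sam)}{T}\le4\sqrt3\,\kappa\,\frac{\Rad}{T}+3\sqrt2\,\kappa\sqrt{\frac{\log(1/\delta)}{T}}.
\]
Both coefficients are below $330$. Finally, \eqref{eq:mean} and Lemma~\ref{lem:sup} give $\LS(\hat f)\le\LS^\mu(\hat f)\le\LD(\hat f)+4\Delta$.
\end{proof}

\end{document}
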